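# The Slowest Disperser Need Not Win: Competition on Networks From the Perspective of Killed Graph Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies species that compete on a network and differ only in how fast they disperse. If the habitat varies in space but not in time, the slower of two species excludes the faster. Dockery, Hutson, Mischaikow and Pernarowski conjectured that the slowest also wins among any number of species. We prove that the network form of this conjecture is false. For every $N\ge3$ and any distinct dispersal rates, there is a strongly connected network with time-independent logistic growth on which all $N$ species persist, from an open set of initial data. The network can be balanced, or have rates arbitrarily close to symmetric, and coexistence survives small changes of the parameters. The proof reads competition as the killing rate of a graph diffusion and shows that three species can turn this killing into a source term. Exactly symmetric dispersal, including the original partial differential equation, is not decided here.

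## 1 Introduction

A basic principle of spatial ecology is that spatial variation alone selects against dispersal [7]. Dockery et al. [5] established its global form for two diffusing species and conjectured that it holds for any number. The two-species theorem also holds on strongly connected patch networks, with no symmetry assumption [4, 12]. To our knowledge, the question for three or more species has remained open in both settings.

Equilibria cannot decide it. No equilibrium supports two species, so a counterexample must oscillate forever. The community must generate this oscillation itself, and the oscillation must repay every faster species for its disadvantage.

We approach the problem through an idea from the theory of graph neural networks. Zhao et al. [17] explain the collapse of features under graph diffusion by ergodicity of the generator. They interpret an added state-dependent multiplicative term as the killing of a Markov chain. Logistic competition is such a term. Here it is shared by $N$ chains that run at different speeds, so one species can alter the survival probabilities of the others.

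Our contributions are as follows. (1) We use the killed chain to realize four elementary operations on population signals. (2) We show that with three species these operations compute arbitrary continuous functions, and that with a clock they produce a constant supply of every species. (3) We close the loop, so that the community runs its own clock, and disprove the network conjecture for all $N\ge3$ and all rates (Theorem 11). (4) We use ergodicity to transfer the example to balanced networks and to nearly symmetric ones.

### 1.1 Related Work

**Selection for slow dispersal.** In a fixed environment, the growth rate decreases with the dispersal rate. This is the reduction principle of Karlin [10] and Hastings [7], extended by Altenberg [1]. For many species, Cantrell and Lam [3] prove the conjecture for an open set of diffusion rates. Lam and Lou [13] prove it when all rates are large.

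**Fluctuations and coexistence.** Faster dispersal can be favoured by a periodic environment [9] or by chaotic local dynamics [8]. Dispersal between fluctuating sinks can also produce growth [11]. Armstrong and McGehee [2] showed that self-generated cycles permit coexistence. Smale [15] embedded arbitrary dynamics in competitive systems by choosing the interaction terms. In our setting there is no forcing, the interaction is prescribed, and every isolated patch tends to equilibrium.

### 1.2 Organization

Sec. 2 states the problem, and Sec. 3 introduces the killed chain. Sec. 4 develops the operations, ending with the source term of Theorem 8. Sec. 5 builds the counterexample. Secs. 6 and 7 discuss its scope. Proofs are in the appendices.

## 2 Background

**Notations.** A *network* is a finite set $\mathcal V$ with rates $a(x,y)\ge0$ for $x\ne y$. Its generator is
$$\mathcal Af(x)=\sum_y a(x,y)\big(f(y)-f(x)\big).$$
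If the network is strongly connected, it has a positive invariant measure $\mu$, and $e^{t\mathcal A}f$ converges exponentially to the $\mu$-average of $f$. It is *balanced* if $\sum_ya(x,y)=\sum_ya(y,x)$ for all $x$. We write $e_1,\dots,e_N$ for the standard basis of $\mathbb R^N$ and $\mathbf 1$ for their sum.

**Competition.** Given $0<d_1<\dots<d_N$ and $m:\mathcal V\to\mathbb R$, the densities satisfy
$$\partial_tu_i=d_i\mathcal Au_i+(m-U)u_i,\qquad U=\sum_{j=1}^Nu_j.\tag{1}$$
Patch $x$ has size $\mu(x)$, and dispersal conserves the number of individuals. On a balanced network all patches have equal size, and species $i$ moves from $y$ to $x$ at rate $d_ia(x,y)$.

**Definition 1 (The slow dispersal problem).** The *network conjecture* asserts that, on every strongly connected network with nonconstant $m$, every positive solution of (1) has $u_i\to0$ for all $i\ge2$.

A *$\gamma$-solution* is a $C^1$ function that satisfies (1) with an error of at most $\gamma$ in each coordinate.

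**Definition 2 (Robust coexistence).** System (1) has *robust coexistence* if there are a positive state $u^0$ and constants $\gamma,M>0$ with the following property. Every $\gamma$-solution on an interval $[0,T)$ that starts within $\gamma$ of $u^0$ keeps all its coordinates in $[1/M,M]$.

This property is preserved by small changes of $a$, $m$ and the $d_i$, since these change the vector field only slightly on $[0,2M]^{N\times\mathcal V}$.

## 3 Generator and Killing Process of Dispersal

We first record what ergodicity forbids. These facts are known [4, 10], and Appendix A.1 gives a short proof.

**Proposition 3.** *Let the network be strongly connected and $m$ nonconstant.*

*(i) No equilibrium has two species present.*

*(ii) If $N=2$, no solution has both species bounded away from zero.*

A *circuit* is an acyclic network with input vertices, whose densities are prescribed, and one output vertex. Each non-input vertex obeys (1), and we require
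$$a_x:=\sum_ya(x,y)>0,\qquad m(x)<d_1a_x.$$
Inputs are piecewise continuous on $(-\infty,0]$, bounded, and bounded away from zero. A *response* is a bounded nonnegative solution on $(-\infty,0]$.

With $v=a_x^{-1}\sum_ya(x,y)u(y,\cdot)$, variation of constants gives
$$u_i(x,t)=\int_0^\infty d_ia_x\,e^{-(d_ia_x-m(x))s}\,e^{-\int_0^sU(x,t-s')\,ds'}\,v_i(t-s)\,ds.\tag{2}$$
Hence $u_i(x,\cdot)\le g_i(x)\sup v_i$, where $g_i(x)=(1-m(x)/(d_ia_x))^{-1}$. Inserting this bound into (2) gives a positive lower bound. Both bounds depend only on the circuit and the range of the inputs. Responses exist: start from zero at time $-n$ and take a subsequential limit.

Suppose the circuit is a path with input $v$. Let $\mathbf X$ walk from the output to the input, leaving $x$ at rate $d_ia_x-m(x)$, and let $T_i$ be its arrival time. Iterating (2) yields the Feynman–Kac formula
$$u_i^{\rm out}(t)=\Big(\prod_xg_i(x)\Big)\,\mathbb E\Big[e^{-\int_0^{T_i}U(\mathbf X_s,t-s)\,ds}\,v_i(t-T_i)\Big].\tag{3}$$
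Thus competition kills the chain at rate $U$. Killing is negligible where the chain moves quickly or the density is low, which gives the next lemma.

**Lemma 4.** *Fix $M>1$, $C\in\mathbb R$, $\tau\ge0$, $\eta>0$ and an integer $r\ge1$. Let $\Gamma$ be a sum of $r$ independent exponential variables of mean $\tau/r$, with $\Gamma=0$ if $\tau=0$. There is a path circuit such that every response to an input with coordinates in $[1/M,M]$ satisfies*
$$\big|\log u_i^{\rm out}(t)-C/d_i-\log\mathbb E\,v_i(t-\Gamma/d_i-T_i')\big|\le\eta .$$
*Here $T_i'\ge0$ is independent of $\Gamma$ and $\mathbb ET_i'\le\eta$.*

The proof is in Appendix A.2. Producing a delay from a chain of compartments is the classical linear chain trick [14].

## 4 Operator View for Competition

In this section we regard circuits as operators on signals and determine what they can do.

### 4.1 Operator Representation of Circuits

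A *signal* is a continuous map $\phi:(-\infty,0]\to(0,\infty)^N$ with bounded logarithm. For signals, or tuples of signals, put $\rho(\phi,\psi)=\|\log\phi-\log\psi\|_\infty$. A set of tuples is *tame* if their logarithms have a common bound and a common modulus of continuity.

We measure species $i$ in the unit
$$\sigma_i=e^{R^2-Rd_i},$$
where $R$ is a large parameter. Products such as $\sigma\phi$ are coordinatewise.

**Definition 5 (Realizable operator).** Let $\Phi$ map a tame set $\mathcal K$ into a tame set of signals. It is *realizable* if for every $\varepsilon>0$ there are $\delta,R_0>0$ such that, for every $R\ge R_0$, some circuit has the following property. If $\phi\in\mathcal K$ and $\rho(\phi',\phi)\le\delta$, then every response to $\sigma\phi'$ has output $\sigma\psi$ with $\rho(\psi,\Phi\phi)\le\varepsilon$.

Uniform limits in $\rho$ of realizable operators are realizable. So are compositions: take the tolerance $\delta$ of the outer operator as the accuracy of the inner ones. This is where we need $\delta$ to be independent of $R$.

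**Theorem 6.** *On every tame set, convex combinations of the inputs are realizable. So are the shift, delay and gate operators*
$$(S_C\phi)_i=e^{C/d_i}\phi_i,\qquad (D_\tau\phi)_i(t)=\phi_i(t-\tau/d_i),\qquad (G_j\phi)_i=\phi_i\,\phi_j^{-d_j/d_i},$$
*for $C\in\mathbb R$, $\tau\ge0$ and $1\le j\le N$.*

The proof is in Appendix A.3. In the *logarithmic coordinates* $z_i=d_i\log\phi_i$, these operators send $z_i$ to
$$z_i+C,\qquad z_i(t-\tau/d_i),\qquad z_i-z_j .$$
The gate uses patches in which species $j$ is far more numerous than the others and therefore sets the killing rate.

### 4.2 The Role of the Third Species

A gate passes a signal from one species to another and reverses its sign. Passing it around three species returns it to the first with the sign reversed, as in the repressilator [6]. This supplies division, and mixing supplies addition.

**Theorem 7.** *Let $N\ge3$. Let $\Psi,\Phi^1,\dots,\Phi^r$ be realizable on $\mathcal K$, and let $f$ be positive and continuous on $(0,\infty)^r$. Then*
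$$\Psi+f(\Phi^1_1,\dots,\Phi^r_1)\,e_1$$
*is realizable on $\mathcal K$.*

The proof is in Appendix A.4. The theorem lets us add any computed amount of the slowest species. To supply the faster ones, we need an oscillation.

### 4.3 A Source Term Made From Killing

For $w=(p,q)\in\mathbb R^N\times\mathbb R^N$, define the complex *clock variable* $\xi=(p_1-3)+\mathbf i(q_1-3)$. Set
$$\mathcal B=\Big\{w:\ \tfrac12\le|\xi|\le\tfrac32,\quad p_i,q_i\in\big[\tfrac1{2N},\tfrac2N\big]\text{ for }i\ge2\Big\}.$$
Let $\mathcal K_*$ consist of the $\mathcal B$-valued pairs of signals whose coordinates are $(5d_N/d_1)$-Lipschitz and whose phase $\theta=\arg\xi$ satisfies $\frac12\le\dot\theta\le\frac32$ almost everywhere.

**Theorem 8.** *For $N\ge3$, the constant operator $w\mapsto\mathbf 1/N$ is realizable on $\mathcal K_*$.*

The proof is in Appendix A.5. The clock releases narrow pulses of species 1. Gates copy them to the other species, and delays separate the copies according to speed. A fast species then has both peaks and troughs, and mixing retains the peaks. In this way each species is purified in a branch of its own.

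## 5 Dynamical View for Coexistence

We now remove the prescribed inputs and then adjust the form of the network.

### 5.1 Closing the Loop

Define $Y(w)=(P,Q)$ on $\mathcal B$ by
$$(P_1-3)+\mathbf i(Q_1-3)=(2-|\xi|+\mathbf i)\,\xi,\qquad P_i=Q_i=1/N\quad(i\ge2).$$
Since $|\xi|(2-|\xi|)\le1$, we have $P_1,Q_1\in[1.1,4.9]$. By Theorems 7 and 8, both $P$ and $Q$ are realizable on $\mathcal K_*$.

For a drive $\hat y\in\mathbb R^N\times\mathbb R^N$, consider
$$\dot w_i=\frac{d_i}{d_1}(\hat y_i-w_i),\qquad w_i=(p_i,q_i).\tag{4}$$
If $\hat y=Y(w)$, then $\dot\xi=(1-|\xi|+\mathbf i)\xi$. The clock approaches the unit circle and all other coordinates approach $1/N$. Lemma 4 realizes (4) to any accuracy, so we can feed the output back to the input.

**Theorem 9.** *For $N\ge3$ and any $0<d_1<\dots<d_N$, some network with nonconstant $m$ has robust coexistence.*

### 5.2 Ergodicity and Aggregation

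A rapidly mixing group of patches collapses to its invariant average and acts as one patch. This is the oversmoothing phenomenon of [17], known in ecology as aggregation under fast migration.

**Theorem 10.** *Suppose $(\mathcal V,a,m)$ has robust coexistence. Replace each $x$ by a class $\mathcal V_x$ of vertices with growth rate $m(x)$. Let $a''$ be rates within classes, strongly connected on each class with invariant probability $\nu_x$. Let $a'$ be rates between classes such that*
$$\sum_{x'\in\mathcal V_x}\sum_{y'\in\mathcal V_y}\nu_x(x')\,a'(x',y')=a(x,y).\tag{5}$$
*Then the rates $a'+\Lambda a''$ give robust coexistence for all large $\Lambda$.*

Our main result follows.

**Theorem 11.** *Let $N\ge3$ and $0<d_1<\dots<d_N$. There are a strongly connected network and a nonconstant $m$ for which (1) has robust coexistence. The network can be chosen to satisfy either one of the following:*

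*(a) it is balanced;*

*(b) $a(x,y)\le(1+\epsilon)\,a(y,x)$ for all $x,y$, where $\epsilon>0$ is given in advance.*

*In particular, all species stay bounded away from zero for an open set of initial data, and the network conjecture is false.*

Proofs are in Appendix B. By Proposition 3, these solutions never converge, and the condition $N\ge3$ is sharp.

## 6 Connections and Extensions to Existing Works

### 6.1 Exclusion Theorems

The results of [3, 13] fix a habitat and restrict the dispersal rates. We fix the rates and construct the habitat. Theorem 11 shows that no condition on the rates alone gives exclusion on all networks. It also shows that the reduction principle and the two-species theorem together do not imply the many-species statement, since both hold on our networks.

### 6.2 Ergodicity Breaking

In graph neural networks, collapse is often prevented by adding a source term [16, 17]. Equation (1) has no such term, because it is multiplicative in each species. Theorem 8 shows that shared killing can nevertheless act as a source along oscillating trajectories.

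## 7 Conclusions and Limitations

On a network, spatial variation alone can maintain any number $N\ge3$ of competitors that differ only in dispersal rate.

Our construction relies on circulation around directed cycles. It does not decide the conjecture for symmetric or reversible rates, nor for the Neumann Laplacian of [5]. We do not obtain (a) and (b) simultaneously. The networks are very large, their size is not estimated, and $m$ changes sign. Whether the slowest species can be driven extinct is also left open.

## A Proofs for Sec. 3 and 4

### A.1 Proof of Proposition 3

Suppose that $f,g>0$, $0<d<d'$ and
$$d\mathcal Af+cf\le0\le d'\mathcal Ag+cg.\tag{6}$$
Put $\alpha=d/(d'-d)$. The function $\Xi=f\,(g/f)^{1+\alpha}$ is convex in $(f,g)$, so
$$\mathcal A\Xi\ge\frac{\Xi}{d'-d}\Big(\frac{d'\mathcal Ag}{g}-\frac{d\mathcal Af}{f}\Big)\ge0.$$
Summing against $\mu$ forces equality in both inequalities. The first equality makes $g/f$ constant, by strict convexity of $s^{1+\alpha}$. The second then gives $\mathcal Af=0$. Hence $f$ and $g$ are constant and $c=0$.

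For (i), a species present at an equilibrium is positive everywhere. Apply (6) with $c=m-U$. Then $c=0$, so every $u_i$ is constant, and so is $m$.

For (ii), solutions are bounded by the maximum principle. Let $f(x)=\liminf u_1(x,t)$ and $g(x)=\limsup u_2(x,t)$. Evaluate (1) along times at which these limits are approached and the corresponding derivative tends to zero. This gives (6) with $c=m-f-g$, so again $m$ is constant. ∎

### A.2 Proof of Lemma 4

Take $L>|C|$. Starting from the input, use three sections:

1. $n$ vertices with rate $a$ and $m=-aL/n$;
2. $r$ vertices with rate $r/\tau$ and $m=0$, omitted if $\tau=0$;
3. $n$ vertices with rate $a$ and $m=a(L+C)/n$.

For $n>(L+C)/d_1$ this is a circuit. The prefactor in (3) is
$$\Big(1+\frac L{nd_i}\Big)^{-n}\Big(1-\frac{L+C}{nd_i}\Big)^{-n}.$$
It is independent of $a$ and tends to $e^{C/d_i}$ as $n\to\infty$.

The time spent in the middle section has the law of $\Gamma/d_i$. For large $n$, we have $U\le2NMe^{-L/d_N}$ there. For fixed $L$ and $n$, the time $T_i'$ spent in the outer sections has mean $O(1/a)$, and their densities are bounded independently of $a$. Thus
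$$\kappa:=\mathbb E\int_0^{T_i}U(\mathbf X_s,t-s)\,ds\le\frac{2NM\tau}{d_1}e^{-L/d_N}+O(1/a).$$
Deleting the killing factor in (3) causes a relative error of at most $M^2\kappa$. Choose $L$, then $n$, then $a$ sufficiently large. ∎

### A.3 Proof of Theorem 6

*Linear operations.* The expectation in Lemma 4 commutes with a change of units and is nonexpansive in $\rho$. On a tame set it converges uniformly to the delayed signal as $r\to\infty$ and $\eta\to0$. Hence $S_C$ and $D_\tau$ are realizable with $\delta=\varepsilon/4$. This tolerance remains valid when $C$ and the units depend on $R$. For a convex combination, use $C=\tau=0$ and split the rate of the first vertex among the inputs.

*One step of a gate.* Fix $j$ and $0<h<d_1$. For $v>0$, let $J_h(v)$ be the unique positive solution $\psi$ of
$$d_i(v_i-\psi_i)+h\psi_i(1-\psi_j)=0,\qquad1\le i\le N.$$
We show that $J_h$ is realizable. A shift by $-Rd_j^2$ changes the units to $\sigma_i'=\sigma_ie^{-Rd_j^2/d_i}$, for which
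$$\sigma_j'=e^{R^2-2Rd_j},\qquad\sigma_i'/\sigma_j'=e^{-R(d_i-d_j)^2/d_i}.$$
After this shift, place one vertex with $m=\sigma_j'$ and rate $a=\sigma_j'/h$. Write its input as $\sigma'v$ and its density as $\sigma'\psi$. In the time $s=at$,
$$\frac{d\psi_i}{ds}=d_i(v_i-\psi_i)+h\psi_i\Big(1-\sum_l\frac{\sigma_l'}{\sigma_j'}\psi_l\Big).$$
By (2), $\psi_i\le(1-h/d_1)^{-1}\sup v_i$.

We claim that $\rho(\psi,J_h\phi)\to0$ as $R\to\infty$ and $\rho(v,\phi)\to0$, uniformly over $\phi$ in the tame set. Otherwise, recentre at a sequence of times where this fails. Since $a\to\infty$, the inputs converge along a subsequence, locally uniformly in $s$, to a constant $v^*>0$. By Arzelà–Ascoli we obtain a bounded nonnegative solution on $(-\infty,0]$ of
$$\frac{d\psi_i}{ds}=d_i(v_i^*-\psi_i)+h\psi_i(1-\psi_j),\qquad\psi(0)\ne J_h(v^*).$$
The $j$th right-hand side is a concave quadratic that is positive at zero. Every nonnegative solution other than its positive root becomes negative or unbounded in backward time. So $\psi_j$ equals that root. The remaining equations are linear with decay rate at least $d_1-h$, so their bounded solutions are constant too. This contradiction proves the claim. Shifting back by $Rd_j^2$ realizes $J_h$.

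*The gate.* The map $J_h$ is the implicit Euler step for $d\psi_i/ds=\psi_i(1-\psi_j)/d_i$. This flow preserves $d_i\log\psi_i-d_j\log\psi_j$ and drives $\psi_j$ to $1$, uniformly on compact sets of positive data. Its limit map is therefore $G_j$. By convergence of Euler's method, $G_j$ is a locally uniform limit of iterates of maps $J_h$. ∎

### A.4 Proof of Theorem 7

Let $\mathcal Z_k$ be the uniform closure of the functionals $d_k\log\Phi_k$, where $\Phi$ is realizable on $\mathcal K$. It contains $0$, by $G_k$, and is closed under adding constants, by $S_C$.

Let $k<l$. Take realizable $\Phi,\Phi'$, and write $\zeta=d_k\log\Phi_k$ and $\zeta'=d_l\log\Phi'_l$. Fix $d\in(d_k,d_l)$ and form
$$\Theta=e^{-C/d}S_C\Phi+(1-e^{-C/d})\Phi'.$$
As $C\to\infty$, the first term dominates coordinate $k$ and vanishes in coordinate $l$. Hence, uniformly,
$$d_k\log\Theta_k=\zeta+C(1-d_k/d)+o(1),\qquad d_l\log\Theta_l=\zeta'+o(1).$$
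Apply $G_k$ or $G_l$ and remove the constant by a shift. This gives $\zeta'-\zeta\in\mathcal Z_l$ and $\zeta-\zeta'\in\mathcal Z_k$. Taking closures,
$$\mathcal Z_l-\mathcal Z_k\subseteq\mathcal Z_l\qquad\text{for all }k\ne l.$$
In particular $\mathcal Z_l=-\mathcal Z_k$. Since $N\ge3$,
$$\mathcal Z_1=-\mathcal Z_2=\mathcal Z_3=-\mathcal Z_1.$$
So all the $\mathcal Z_k$ coincide and form an additive group.

The family $\mathcal F=\{e^{\zeta/d_1}:\zeta\in\mathcal Z_1\}$ therefore contains the positive constants and is closed under products, quotients and limits in $\rho$. By convex combination it is also closed under sums. It contains
$$s_k=\frac{\Phi_1^k}{1+\Phi_1^k}\qquad\text{and}\qquad1-s_k=\frac1{1+\Phi_1^k}.$$
The vector $(s_k)$ stays in a compact subset of $(0,1)^r$. Express $f$ in these variables and extend it from that subset to a positive continuous function on $[0,1]^r$. Its Bernstein polynomials are positive combinations of products of the $s_k$ and $1-s_k$. Thus $f(\Phi_1^1,\dots,\Phi_1^r)\in\mathcal F$.

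Finally, for any realizable $\Phi$,
$$(1-e^{-C/d_1})\Psi+e^{-C/d_1}S_C\Phi\longrightarrow\Psi+\Phi_1e_1\qquad(C\to\infty),$$
uniformly in $\rho$. Let $\Phi_1$ approach $f(\Phi_1^1,\dots,\Phi_1^r)$. ∎

### A.5 Proof of Theorem 8

Put $\tau_i=d_1/d_i\in(0,1]$, $\Delta=\min_{i\ne l}|\tau_i-\tau_l|$ and $\beta=\Delta/6$. Choose a continuous function of the phase, with values in $[0,1]$, that equals $1$ on $[-\beta,\beta]$ and vanishes outside $(-2\beta,2\beta)$ modulo $2\pi$. Let $\chi(t)$ be its value at $\theta(t)$.

In a time between $\Delta$ and $1$, the phase advances by between $3\beta$ and $3/2$. Hence
$$\theta(s)\in[-\beta,\beta]\ (\mathrm{mod}\ 2\pi),\quad\Delta\le|s'-s|\le1\quad\Longrightarrow\quad\chi(s)=1,\ \chi(s')=0.\tag{7}$$
Let $H>0$. Below, $O(1)$ is uniform in time, in the input and in $H$.

*A sieve.* Fix $k\ge2$. Let $\Psi$ be realizable on $\mathcal K_*$, with logarithmic coordinates $b_i+O(1)$ for constants $b_i$ that may depend on $H$. We construct a realizable operator with logarithmic coordinates
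$$b_i-b_1+H\,\mathbf 1_{\{i\notin\{1,k\}\}}+O(1).\tag{8}$$

By Theorem 7, $\Psi+\Psi_1e^{H\chi/d_1}e_1$ is realizable. This adds $H\chi+O(1)$ to the first logarithmic coordinate. Now apply, in order,
$$G_1,\quad D_{d_1},\quad G_k,\quad D_{d_1},\quad G_1.$$
These maps are linear in logarithmic coordinates. The result is $b_i-b_1+H\pi_i(t)+O(1)$, where $\pi_1=0$ and
$$\pi_i(t)=\chi(t-\tau_k-\tau_i)-\chi(t-2\tau_i)-\chi(t-\tau_k-\tau_1)\qquad(i\ge2).$$
We have $\pi_k\le0$, and $\pi_i\le1$ for the other $i$. By (7), these bounds are attained whenever $\theta(t-\tau_k-\tau_i)\in[-\beta,\beta]$ modulo $2\pi$. Every time interval of length $5\pi$ contains an interval of length $\beta$ of such times.

Fix an integer $n\ge5\pi/(\beta\tau_N)$ and apply the average
$$\frac1{n+1}\sum_{r=0}^nD_{r\beta d_1}.$$
It samples coordinate $i$ with mesh at most $\beta$ over a span of at least $5\pi$. One of the samples therefore attains the upper bound for $\pi_i$. The logarithm of an average of $n+1$ terms is within $\log(n+1)$ of the largest logarithm. This proves (8).

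*Purification.* Fix $j\ge2$. Start from the input $p$, for which $b=0$, and apply the sieve once for each $k\notin\{1,j\}$. Up to $O(1)$, coordinate $j$ becomes $(N-2)H$, coordinate $1$ becomes $0$, and the others become $(N-3)H$.

Applying $G_j$ gives an operator $\Pi_j$ whose $j$th logarithmic coordinate is $0$ and whose others are at most $-H+O(1)$. So $\Pi_j\to e_j$ uniformly as $H\to\infty$. For $j=1$, take $\Pi_1=S_{-H}p+e_1$, which is realizable by Theorem 7. Then $N^{-1}\sum_j\Pi_j\to\mathbf 1/N$ uniformly in $\rho$. ∎

## B Proofs for Sec. 5

### B.1 Proof of Theorem 9

Put $\varepsilon_0=1/(10N)$. Suppose that $w$ solves (4) on $(-\infty,T]$ with a piecewise continuous drive, and that throughout this interval
$$w\in\mathcal B,\qquad\|\hat y-Y(w)\|_\infty\le\varepsilon_0.\tag{9}$$
Then $\dot\xi=(1-|\xi|+\mathbf i)\xi+e$ with $|e|<0.05$, so $|\dot\theta-1|\le0.1$. The coordinates of $\hat y$ lie in $[1/(2N),5]$, and those with $i\ge2$ lie in $[0.9/N,1.1/N]$. Hence $w\in\mathcal K_*$ after a time translation. The velocity also points strictly inward near $\partial\mathcal B$. So $w(T)$ is interior, since otherwise $w$ was outside $\mathcal B$ just before $T$.

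*The network.* Choose $\delta$, $R$ and two circuits that realize $Y$ on $\mathcal K_*$, with input tolerance $\delta$ and absolute output error at most $\varepsilon_0/2$. Write their outputs as $\sigma y$.

Take two paths from Lemma 4 with $C=0$, $r=1$ and $\tau=d_1$, driven by the two components of $\sigma\hat y$. The bounded solution of (4) is $w_i(t)=\mathbb E\,\hat y_i(t-\Gamma/d_i)$. In the units $\sigma$, the path outputs therefore equal $\mathbb E\,w_i(t-T_i')$ up to a factor $e^{\pm\eta}$. Since $w$ is Lipschitz, they are within $\delta$ of $w$ in $\rho$ when $\eta$ is small. Use them as the inputs of the circuits for $Y$.

Under (9), every response of the combined circuit satisfies
$$w(T)\in\operatorname{int}\mathcal B,\qquad\|y(T)-Y(w(T))\|_\infty\le\varepsilon_0/2,\qquad 2/M\le u_i(x,T)\le M/2,\tag{10}$$
where $M$ is a fixed constant given by (2).

Now close the loop by setting $\hat y=y$. This gives an autonomous system (1). Its $m$ is nonconstant, since the two paths contain vertices with $m<0$ and with $m=0$.

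*A trapped solution.* Adjoin $w$ as an auxiliary variable governed by (4). Let $\Omega$ be the compact set of extended states defined by
$$w\in\mathcal B,\qquad\|y-Y(w)\|_\infty\le\varepsilon_0,\qquad1/M\le u_i(x)\le M.$$
For $t<0$, take $\xi=e^{\mathbf it}$, the other coordinates of $w$ equal to $1/N$, and $\hat y=Y(w)$. Choose any response to this drive, and let $u^0$ be its state at time $0$. From then on use $\hat y=y$.

By (10), the state at time $0$ is interior to $\Omega$. At a first boundary time $T$, condition (9) would hold on $(-\infty,T]$, contradicting (10). So this solution stays in the interior forever.

*Robustness.* There are $T_*,\gamma>0$ such that any extended $\gamma$-solution lying in $\Omega$ during $[t-T_*,t]$ is interior at time $t$. Otherwise, let $T_*\to\infty$ and $\gamma\to0$. Arzelà–Ascoli then gives an exact solution in $\Omega$ on $(-\infty,0]$ that is on the boundary at time $0$, contradicting (10).

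Decrease $\gamma$ if necessary. By continuous dependence, every $\gamma$-solution starting within $\gamma$ of $u^0$, extended with the same $w(0)$, stays interior during $[0,T_*]$. It therefore never reaches the boundary. ∎

### B.2 Proof of Theorem 10

Let $u^0,\gamma,M$ be as in Definition 2, and extend $u^0$ to be constant on classes. Let $u$ be a $\gamma'$-solution of the new system starting within $\gamma'$ of this state. Write $\bar u$ for its class averages under the $\nu_x$, and $\mathcal A''$ for the generator of $a''$.

As long as $\|u\|_\infty\le2M$, we have $\dot u_i=\Lambda d_i\mathcal A''u_i+O(1)$, uniformly in $\Lambda$. Exponential ergodicity on each class and Duhamel's formula give
$$\|u-\bar u\|_\infty=O(\gamma'+1/\Lambda).$$
Averaging removes the term containing $\Lambda$. By (5), $\bar u$ is then an $O(\gamma'+1/\Lambda)$-solution of the original system.

For large $\Lambda$ and small $\gamma'$, the coordinates of $\bar u$ remain in $[1/M,M]$. Those of $u$ remain in $[1/(2M),3M/2]$, so the bound $2M$ is never reached. ∎

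### B.3 Proof of Theorem 11

Take the network of Theorem 9. By robustness, we may perturb it so that every $a(x,y)$ with $x\ne y$ is a positive rational number.

(a) Normalize its invariant measure $\mu$ to have integer values. Replace $x$ by $\mu(x)$ copies. Set $a''=1$ between distinct copies of the same vertex, and $a'=a(x,y)/\mu(y)$ from each copy of $x$ to each copy of $y$. Then (5) holds. At a copy of $x$, the row and column sums of $a'$ are
$$\sum_ya(x,y)\qquad\text{and}\qquad\frac1{\mu(x)}\sum_y\mu(y)a(y,x).$$
They agree by invariance. So the new network is balanced, and Theorem 10 applies.

(b) Replace $x$ by a path $x_0,\dots,x_L$ with
$$a''(x_l,x_{l+1})=1,\qquad a''(x_{l+1},x_l)=1+\epsilon.$$
Its invariant probability is $\nu_l=\nu_0(1+\epsilon)^{-l}$. For $x\ne y$, set
$$a'(x_0,y_L)=a'(y_L,x_0)=a(x,y)/\nu_0.$$
The rates $a'+\Lambda a''$ satisfy the inequality in (b). The left side of (5) equals
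$$a(x,y)+(1+\epsilon)^{-L}a(y,x).$$
For large $L$ these rates are a small perturbation of $a$, so they give robust coexistence. Apply Theorem 10 to them. ∎
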